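\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{braket}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Sw}{\mathrm{Sw}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}

\title{A Sharp Qubit Threshold for Quantum Regenerative Simulation\\ with a Black-Box Transition Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum Amplitude Estimation (QAE) quadratically reduces the number of regeneration cycles needed to estimate a small steady-state probability. However, a classical simulator stores only the current state, while the standard quantum circuit stores the whole cycle so that it can be reversed. We ask how much of this history register is needed.

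Consider a Markov chain with $n$-bit states and cycles truncated at $M$ steps. A normalized violation count with mean at least $p$ is to be estimated to relative error $\varepsilon$. The chain is available only through a self-inverse, garbage-free unitary that prepares the superposition of next states. We show that the worst-case query complexity has a sharp threshold at $Mn$ qubits. With $(1+\alpha)Mn$ qubits, QAE uses $O(M/(\varepsilon\sqrt p))$ queries. With $(1-\alpha)Mn$ qubits, every algorithm needs $\Omega(\alpha^2M/(p\varepsilon^2))$ queries, even with intermediate measurements and unlimited classical memory. For fixed $\alpha$, this is the cost of classical Monte Carlo. The result holds for $0<\alpha<1$, $\varepsilon\le1/10$, $p\le\alpha/128$, $M\ge16/\alpha$ and $n\ge120\alpha^{-1}\log_2(M/(p\varepsilon^2))$. The hard chains have only $O(\log(M/(p\varepsilon)))$ bits of entropy per step, and they give the same lower bound for the waiting time tail of a Markov-modulated queue. If the simulator instead accepts its random bits as an input, known tools recover the speedup on these chains, up to a factor $\log M$, with $O(n\log M)$ qubits.
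\end{abstract}

\section{Introduction}

Delay guarantees in communication and computing systems are often stated as very small violation probabilities. Classical Monte Carlo needs on the order of $1/(p\varepsilon^2)$ samples to estimate a probability $p$ to relative error $\varepsilon$. Quantum Amplitude Estimation (QAE)~\cite{bhmt} needs only $O(1/(\varepsilon\sqrt p))$ coherent samples. Srikant~\cite{srikant} showed how to use this for queues in steady state: one truncates a regeneration cycle at a horizon $M$ chosen by drift analysis, and evaluates the truncated cycle reversibly.

The saving in samples comes with a cost in memory. A classical simulator overwrites its state at every step. QAE has to run the simulation backwards, and the circuits in~\cite{srikant} keep a \emph{history register} with one block of qubits for each of the $M$ steps. This register dominates their qubit count. It is natural to ask whether it belongs to one implementation or to the speedup itself. Could an algorithm with room for half of the history keep at least part of the speedup?

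The answer depends on how the simulator receives its randomness. There are two common interfaces.
\begin{enumerate}
\item \textit{A seeded simulator} computes the next state from the current state and from random bits supplied by the caller. This is the interface of~\cite{srikant}. Any earlier state can be recomputed from the seed, and known tools then replace the $M$ blocks of history by $O(\log M)$ blocks.
\item \textit{A transition sampler} maps a state $x$ to the superposition $\sum_y\sqrt{P(x,y)}\ket y$ of its successors. This is the usual interface for quantum walks~\cite{szegedy}, and it is all that QAE requires. The caller can undo a transition, but cannot ask for the same outcome twice.
\end{enumerate}
We show that under the second interface essentially the whole history is needed, in the worst case, for any speedup at all. In more detail, we obtain the following.
\begin{itemize}
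\item \textit{A sharp threshold.} Let states have $n$ bits, and fix $\alpha\in(0,1)$. Suppose that $M$ is large, $p$ and $\varepsilon$ are small, and $n$ is at least a large multiple of $\log(M/(p\varepsilon))$, as quantified in Assumption~\ref{ass:main}. Then $(1+\alpha)Mn$ qubits give the full quadratic speedup, while no algorithm with $(1-\alpha)Mn$ qubits beats classical Monte Carlo by more than a constant factor (Theorem~\ref{thm:main}). The lower bound is tight in $M$, $p$ and $\varepsilon$ simultaneously. It allows inverse queries, measurements, unlimited classical memory and unlimited computation between queries.
\item \textit{Low entropy does not help.} A cycle of the hard chains has entropy $O(M\log(M/(p\varepsilon)))$, which can be an arbitrarily small fraction of $Mn$. The threshold is set by the written length of the trajectory and not by its information content.
\item \textit{Waiting time tails.} The same lower bound holds for $P(W\ge d)$ in a single-server queue whose service times are modulated by a black-box chain (Corollary~\ref{cor:queue}).
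\end{itemize}
These are worst-case query bounds. They are not lower bounds for the explicit $GI/GI/1$, MaxWeight and JSQ models of~\cite{srikant}, which come with seeded simulators.

\subsection{The Challenge: Inverses Together with Measurements}

An algorithm with few qubits has no trouble reaching the end of a cycle, because it can measure each state and move on. It can also reverse any stretch of the cycle that fits in its memory. We must exclude every way of combining these abilities, including schemes that measure part of the history and later repair the damage using the outcome. For seeded simulators such schemes do exist.

Our hard chain chooses one of many \emph{lanes} at the start of a cycle, and reveals only near the end whether that lane causes a violation. In the analysis we add a hidden \emph{ledger} that counts the samples the algorithm has drawn and not yet returned to the sampler. The algorithm cannot notice the ledger. To reach the end of a lane, it must have almost $M$ samples outstanding in that lane. With too few qubits, it can never return them all. The ledger therefore keeps a permanent trace of each inspected lane, and this is enough to force the classical rate.

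\subsection{Related Work}

\textit{Saving qubits in quantum simulation.}
Miyamoto and Shiohara~\cite{ms} proposed running a pseudorandom generator inside the circuit in order to save qubits. Bennett~\cite{bennett} showed how to trade history for recomputation. Gidney's measurement-based version~\cite{gidney}, analyzed in~\cite{kss}, lowers the time overhead. Together with Nisan's generator~\cite{nisan}, these ideas give Proposition~\ref{prop:seed}, which we include for comparison and do not claim as a new technique. The rare-event sampler of Gupta et al.~\cite{gupta} reduces the memory of the underlying model, but retains a register linear in the length of the trajectory.

\textit{Limits of amplitude estimation.}
Tang and Wright~\cite{tw} proved that amplitude amplification and estimation lose their speedup in high dimension when the inverse of the state preparation is unavailable. In their proof, forward queries leave a record that cannot be erased. This idea is the closest precedent for ours. Here the inverse of every transition is available, and it is the memory bound that prevents erasure.

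\textit{Quantum space lower bounds.}
Zhandry~\cite{zhandry24} constructed a unitary oracle whose steps emit Haar-random garbage. By counting outstanding copies, he showed that an efficient \emph{unitary} algorithm needs space proportional to the number of steps. We borrow the idea of counting copies. His task is easy in small space once measurements are allowed, whereas our bound allows them, uses no garbage, and identifies the leading constant. Hao, Huang and Liu~\cite{hhl} proved query--space separations for a problem with short output, and Gao, Ji and Xie~\cite{gjx} showed that a workspace bound can remove a quantum query advantage. Those works use oracles for classical functions and specially constructed problems. They are not comparable with our result, which needs a quantum sampler.

\textit{Proof techniques.}
We use Zhandry's compressed oracle~\cite{zhandry19}, a progress recursion in the style of~\cite{hm}, the replacement of a quantum memory by the maximally mixed state~\cite{aaronson}, and the multi-instance method of~\cite{cglq}. Lemma~\ref{lem:audit} is related to the pseudorandomness of subset states~\cite{gb,jmw}. The last step adapts a decision-tree argument of O'Donnell and Servedio~\cite{os}.

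\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the model and states the main result. Section~\ref{sec:hard} constructs the hard chains and the ledger. Section~\ref{sec:memory} contains the argument that uses the memory bound, and Section~\ref{sec:lower} derives the query bounds. We conclude in Section~\ref{sec:conc}. The appendix treats seeded simulators.

\section{Regenerative Estimation with Bounded Quantum Memory}\label{sec:model}

Let $\{X_t\}$ be a Markov chain on $\{0,1\}^n$ with unknown transition matrix $P$. A regeneration state $o$ and a set $\cV$ of violation states are known. Start from $X_0=o$ and let $\tau$ be the first return time to $o$. As in~\cite{srikant}, the quantity passed to the quantum computer is the mean of the normalized truncated count,
\[
\mu:=E[Y],\qquad Y:=\frac1M\sum_{t=1}^{\min\{\tau,M\}}\one{X_t\in\cV}.
\]
If $\tau=M$ almost surely, as in our hard instances, then $\mu$ is exactly the stationary probability of $\cV$.

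We consider two tasks, each to be solved with probability at least $2/3$. In \emph{estimation}, we are promised that $\mu\ge p$ and must output $\hat\mu$ with $|\hat\mu-\mu|\le\varepsilon\mu$. In \emph{detection}, we must distinguish $\mu=0$ from $\mu\ge p$. Since $\mathrm{Var}(Y)\le\mu$, classical Monte Carlo solves estimation with $O(\Gamma)$ transitions, where
\[
\Gamma:=\frac{M}{p\varepsilon^2}.
\]
It solves detection with $O(M/p)$ transitions. In both cases it holds only two states at a time.

\subsection{Queries and Qubits}

Let $\ket{P_x}:=\sum_y\sqrt{P(x,y)}\ket y$, and let $\ket\perp$ be a blank symbol orthogonal to all states. The \emph{transition sampler} is the unitary
\begin{equation}\label{eq:sampler}
O_P:=\sum_x\ket x\!\bra x\otimes\Big(I-(\ket\perp-\ket{P_x})(\bra\perp-\bra{P_x})\Big).
\end{equation}
It exchanges $\ket x\ket\perp$ and $\ket x\ket{P_x}$. It is real, symmetric and self-inverse, so access to its inverse, transpose or conjugate adds nothing. A lower bound for $O_P$ also applies to algorithms that must work with an arbitrary unitary preparing the states $\ket{P_x}$.

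An \emph{algorithm with $Q$ qubits and $T$ queries} has a memory of $Q$ qubits, which includes the query registers, and a classical record of unlimited size. It makes at most $T$ calls to $O_P$, each of which may be controlled by a qubit. Before, between and after these calls, it applies arbitrary quantum instruments to its memory, that is, general measurements with a post-measurement state. Each instrument may depend on the record, and its outcome is appended to the record. The output is a function of the final record. Thus we charge only for qubits that are kept across a query.

\subsection{Main Result}

\begin{assumption}\label{ass:main}
The parameters satisfy $0<\alpha<1$ and
\[
0<\varepsilon\le\frac1{10},\qquad 0<p\le\frac{\alpha}{128},\qquad M\ge\frac{16}{\alpha},\qquad n\ge\frac{120}{\alpha}\log_2\Gamma .
\]
\end{assumption}

\begin{theorem}[Qubit threshold]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds and that the chain is accessed only through $O_P$.
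\begin{enumerate}
\item[(a)] With at most $(1+\alpha)Mn$ qubits, estimation can be solved with $O(M/(\varepsilon\sqrt p))$ queries and detection with $O(M/\sqrt p)$ queries.
\item[(b)] With at most $(1-\alpha)Mn$ qubits, estimation requires at least $c\alpha^2M/(p\varepsilon^2)$ queries and detection requires at least $c\alpha^2M/p$ queries, where $c>0$ is an absolute constant. This holds, for a suitable fixed $o$ and $\cV$, even for chains in which $\tau=M$ almost surely and every state has at most $\Gamma^{15}$ successors, all equally likely.
\end{enumerate}
\end{theorem}

Part (a) is standard, and part (b) is our contribution. For part (a) we use~\cite[Theorem 12]{bhmt}. If a circuit accepts with probability $\mu$, then QAE with $O(t)$ uses of the circuit and its inverse, and a phase register of dimension $t$, returns $\hat\mu$ satisfying
\begin{equation}\label{eq:qae}
|\hat\mu-\mu|\le 2\pi\sqrt\mu/t+\pi^2/t^2
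\end{equation}
with probability at least $8/\pi^2$. It returns $0$ with certainty if $\mu=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Using $M$ queries, prepare the superposition of paths $(X_0,\dots,X_M)$ in $M+1$ registers of $n+1$ qubits. Rotate a flag qubit so that its amplitude on $\ket1$ is $\sqrt Y$. With $t=\lceil10/(\varepsilon\sqrt p)\rceil$, the right side of~\eqref{eq:qae} is at most $\varepsilon\mu$. For detection, take $t=\lceil100/\sqrt p\rceil$. The number of qubits is at most $(M+1)(n+1)+\log_2\Gamma+3$, which is at most $(1+\alpha)Mn$ under Assumption~\ref{ass:main}.
\end{proof}

For comparison, a \emph{seeded simulator} is a function $\Phi:\{0,1\}^n\times\{0,1\}^r\to\{0,1\}^n$ such that $\Phi(x,u)$ has law $P(x,\cdot)$ for uniform $u$. It is queried through $\ket{x,u,y}\mapsto\ket{x,u,y\oplus\Phi(x,u)}$.

\begin{proposition}[Seeded simulation]\label{prop:seed}
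For $M\ge2$ and $p,\varepsilon\in(0,1)$, estimation can be solved with $O(M\log M/(\varepsilon\sqrt p))$ queries to a seeded simulator and $O((n+r+\log\Gamma)\log M)$ qubits, using intermediate measurements and classical memory.
\end{proposition}

The proof is in Appendix~\ref{app:seed}. The chains in our estimation lower bound have seeded simulators with $r=O(\log\Gamma)$, so for them $O(n\log M)$ qubits suffice under this interface.

\section{The Hard Chains and a Hidden Ledger}\label{sec:hard}

Fix an algorithm with $Q$ qubits and exactly $T\ge1$ queries, padding with idle queries if necessary. Fix positive integers $N,L,J,\lambda$ with $M=L+J+2$, and put
\[
H:=2^\lambda,\qquad D:=2^{n-3\lambda}.
\]
In this section and the next we assume that
\begin{equation}\label{eq:standing}
n\ge5\lambda,\qquad H\ge\max\{4NM,\,2T^4\}.
\end{equation}
In particular, $D\ge H^2$. We write $[N]=\{1,\dots,N\}$.

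\subsection{The Chains}

A \emph{row} is a triple $v=(i,\ell,a)\in[N]\times[L]\times[H]$. We call $i$ its \emph{lane} and $\ell$ its \emph{layer}. The chain has the following states:
\begin{itemize}
\item the regeneration state $o$ and entry states $s_1,\dots,s_N$;
\item \emph{labels} $(v,b,u)$, where $v$ is a row, $b\in[H]$ and $u\in[D]$;
\item two exit paths $f_0^1,\dots,f_0^J$ and $f_1^1,\dots,f_1^J$, the second of which is $\cV$.
\end{itemize}
There are $NLH^2D\le2^{n-2}$ labels and at most $H/2$ other states, so they fit in $\{0,1\}^n$. Unused strings move directly to $o$.

Choose a factorization $D=KK'$ and write $u=(w,y)\in[K]\times[K']$. A \emph{cell} of the row $v$ is a triple $e=(v,b,w)$, so a label is a pair $(e,y)$. Let $\cE$ be the set of all cells. If $e=((i,\ell,a),b,w)$ and $\ell<L$, the \emph{child row} of $e$ is $e^+:=(i,\ell+1,b)$.

The chain is determined by a function $h:\cE\to[K']$ and a vector $z\in\{0,1\}^N$. A label $(e,y)$ is \emph{valid} if $y=h(e)$. To \emph{enter} a row means to move to a uniformly chosen valid label of that row. The transitions are:
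\begin{enumerate}
\item From $o$, move to a uniformly chosen $s_i$. From $s_i$, enter the row $(i,1,1)$.
\item From a valid label $(e,y)$ in a layer $\ell<L$, enter the row $e^+$.
\item From a valid label in layer $L$ of lane $i$, move to $f^1_{z_i}$. From an invalid label, move to $f_0^1$.
\item Follow each exit path in order, and then return to $o$.
\end{enumerate}
Every cycle has length $M$, and
\begin{equation}\label{eq:mu}
\mu=\frac JM\cdot\frac1N\sum_{i=1}^Nz_i .
\end{equation}

We use two factorizations. The \emph{sparse} chains have $(K,K')=(1,D)$, so each state has at most $H$ successors. These are the hard instances. The \emph{dense} chains have $(K,K')=(D/H,H)$, so each row has $D$ cells. They appear only in the analysis. In both cases $K'\ge H$.

\subsection{The Audited Experiment}

Let $\mathcal K$ be a Hilbert space hidden from the algorithm. Let $B$ be a contraction from $\mathcal K$ into the tensor product of the second query register and $\mathcal K$, with range orthogonal to that of $B_\perp:=\ket\perp\otimes I$. Define
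\[
\Sw(B):=I-(B_\perp-B)(B_\perp-B)^\dagger .
\]
Since $(B_\perp-B)^\dagger(B_\perp-B)=I+B^\dagger B\le2I$, this is a contraction. If $B$ is an isometry, it is the unitary that exchanges $B_\perp\psi$ and $B\psi$. For a state $f$ of the chain, write $\Sw(f):=\Sw(\ket f\otimes I)$.

In the \emph{true experiment}, $h$ is uniformly random and the algorithm queries the sampler of the sparse chain $(h,z)$.

In the \emph{audited experiment}, we use the dense chain $(h,z)$ with uniformly random $h$, and add a hidden register $\ell^2(\mathbb Z^\cE)$ called the \emph{ledger}. Its basis vectors are $g=(g_e)_{e\in\cE}$, and it starts at $g=0$. Let $\sS_e$ add one to $g_e$. For each state $x$ from which the chain enters a row $v$, we replace the block of~\eqref{eq:sampler} at $x$ by
\begin{equation}\label{eq:audited}
\Sw(B_v^h),\qquad B_v^h:=\frac1{\sqrt D}\sum_{e\in v}\ket{e,h(e)}\otimes\sS_e .
\end{equation}
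The other blocks are unchanged. Denote the resulting unitary by $O^z$, suppressing $h$. The \emph{balance} of lane $i$ is
\[
c_i:=\sum_{e\text{ in lane }i}g_e .
\]
Each term of a query changes at most one balance, and by at most one. Hence
\begin{equation}\label{eq:budget}
\sum_i|c_i|\le T
\end{equation}
throughout the experiment.

We may assume that each outcome of each instrument has a single Kraus operator, since the Kraus index can be added to the record and ignored. Keeping the record in a quantum register, the algorithm becomes a sequence of isometries $V_0,\dots,V_T$. Each is controlled by the existing record, acts on the $Q$ qubits, and appends to the record. Let $\psi_s^z$ be the state of the audited experiment just before query $s$, and let $\psi^z$ be its final state. For vectors depending on $h$, squared norms include the average over $h$.

Let $Z_i$ be the projector onto the event that the first query register holds a valid label in layer $L$ of lane $i$. Put
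\[
\gamma:=18\,T^{3/2}H^{-1/2}.
\]

\begin{lemma}[Effect of the audit]\label{lem:audit}
For every $z$, the following hold.
\begin{enumerate}
\item[(i)] Any event determined by the record has probabilities within $4\gamma$ of each other in the true and audited experiments.
\item[(ii)] For all $i$ and $s$, we have $\|\one{c_i<L}\,Z_i\,\psi_s^z\|\le2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat both experiments at once. In the true experiment the ledger and the factors $\sS_e$ are omitted.

\textit{Step 1: Purifying $h$.}
Following~\cite{zhandry19}, give each cell a register with orthonormal basis $\ket\star,\ket1,\dots,\ket{K'}$, where $\star$ means empty. A basis vector of all these registers is a \emph{database}, and its \emph{size} is its number of nonempty cells. Put
\[
\ket+:=\frac1{\sqrt{K'}}\sum_y\ket y,\qquad \ket{\hat y}:=\ket y+\frac{\ket\star-\ket+}{\sqrt{K'}} .
\]
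The vectors $\ket{\hat y}$ are orthonormal, $\ket\star=K'^{-1/2}\sum_y\ket{\hat y}$, and $\|\ket{\hat y}-\ket y\|\le\sqrt{2/H}$. Let $\hat\Pi_{e,y}$ and $\Pi_{e,y}$ project the register of $e$ onto $\ket{\hat y}$ and $\ket y$, respectively. Then
\begin{equation}\label{eq:proj}
\|\hat\Pi_{e,y}-\Pi_{e,y}\|\le\sqrt{2/H}.
\end{equation}

Encode $h$ as $\bigotimes_e\ket{\widehat{h(e)}}$. The empty database is then the uniform superposition of all $h$. The experiment is therefore reproduced exactly by starting from the empty database and using the operators
\[
B_v:=\frac1{\sqrt{HK}}\sum_{e\in v}\sum_y\ket{e,y}\otimes\hat\Pi_{e,y}\otimes\sS_e .
\]
The block of a query at $s_i$ is $\Sw(B_{(i,1,1)})$. The block at a label $(e,y)$ is
\begin{equation}\label{eq:block}
\hat\Pi_{e,y}\,\Sw(B_{e^+})+(I-\hat\Pi_{e,y})\,\Sw(f_0^1),
\end{equation}
with $\Sw(f^1_{z_i})$ in place of $\Sw(B_{e^+})$ in layer $L$ of lane $i$. The remaining blocks, including those where the control qubit is off, do not involve the database. Each $B_v$ is a contraction and changes the size by at most one. Hence a query changes the size by at most three.

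\textit{Step 2: A simplified query.}
For $v=(i,\ell,a)$ and $b\in[H]$, let $F_{v,b}$ project onto the databases in which all cells $(v,b,\cdot)$ are empty and, if $\ell<L$, the whole row $(i,\ell+1,b)$ is empty. Define
\[
B_v':=\frac1{\sqrt{HD}}\sum_{e=(v,b,w)}\ \sum_y\ket{e,y}\otimes\big(\ket y\!\bra\star_e\,F_{v,b}\big)\otimes\sS_e .
\]
Then $B_v'^\dagger B_v'=H^{-1}\sum_bF_{v,b}\le I$. The \emph{simplified query} is obtained by replacing every $B_v$ by $B'_v$ and every $\hat\Pi_{e,y}$ in~\eqref{eq:block} by $\Pi_{e,y}$. Since $B'_{e^+}$ involves only layers after that of $e$, it commutes with $\Pi_{e,y}$. The simplified query is thus a contraction.

\textit{Step 3: The two queries are close.}
Let $\psi$ be a unit vector supported on databases of size at most $j$. In the summand $e=(v,b,w)$ of $(B_v-B_v')\psi$, split $\psi$ into $F_{v,b}\psi$ and $(I-F_{v,b})\psi$. Summands with different $(e,y)$ are orthogonal. Since
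\[
\hat\Pi_{e,y}F_{v,b}=K'^{-1/2}\ket{\hat y}\!\bra\star_eF_{v,b},
\]
the first parts contribute a vector of squared norm at most $2/H$. The second parts contribute a vector of squared norm at most
\[
\frac1H\sum_b\|(I-F_{v,b})\psi\|^2\le\frac jH,
\]
because each nonempty cell violates the condition in $F_{v,b}$ for at most one $b$. Thus
\[
\|(B_v-B'_v)\psi\|\le(\sqrt2+\sqrt j)/\sqrt H.
\]
Both operators change the size by at most one, so the same bound holds for the adjoint with $j+1$ in place of $j$. The identity
\[
\Sw(B)-\Sw(B')=(B-B')(B_\perp-B)^\dagger+(B_\perp-B')(B-B')^\dagger
\]
and~\eqref{eq:proj} now show that, on databases of size at most $j$, corresponding blocks of the two queries differ in norm by at most
\[
\frac{2\sqrt2+2\sqrt2\,(\sqrt2+\sqrt{j+1})}{\sqrt H}\le10\sqrt{\frac{j+1}H}.
\]
Before any query we may take $j+1\le3T$. By telescoping, the exact and simplified states stay within distance $10T\sqrt{3T/H}\le\gamma$.

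\textit{Step 4: Invariants of the simplified experiment.}
Every basis vector in the support of a simplified state has three properties.
\begin{enumerate}
\item[(A)] If the ledger is present, then $g_e=1$ for nonempty cells and $g_e=0$ for empty cells.
\item[(B)] For each $(v,b)$, at most one cell $(v,b,\cdot)$ is nonempty.
\item[(C)] Each nonempty cell in a layer $\ell\ge2$ lies in the child row of a nonempty cell.
\end{enumerate}
Properties (A) and (B) are immediate from the definition of $B'_v$. For (C), a cell in a layer $\ell\ge2$ is filled only by an operator $B'_{e^+}$ acting under $\Pi_{e,y}$, and then $e$ is nonempty. A cell is emptied only by some $B_v'^\dagger$, whose factor $F_{v,b}$ requires the child row of that cell to be empty.

By (A), the ledger is a function of the database, so deleting it changes no probability of the record. By (B), a database is a partial map $(v,b)\mapsto u=(w,y)\in[D]$. In these terms, $\Pi_{e,y}$ tests for the entry $(v,b)\mapsto u$, and $B'_v$ inserts such an entry with amplitude $(HD)^{-1/2}$, subject to $F_{v,b}$. This description does not involve the factorization $D=KK'$. The two simplified experiments therefore give the same squared norm to every event of the record. Each is within $2\gamma$ of its exact counterpart, which proves (i).

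In the purified experiment, $Z_i=\sum\ket{e,y}\!\bra{e,y}\otimes\hat\Pi_{e,y}$, with the sum over layer $L$ of lane $i$. Let $Z'_i$ be the same sum with $\Pi_{e,y}$. If a cell in that layer is nonempty, then (A) and (C) give $c_i\ge L$. So $\one{c_i<L}Z'_i$ annihilates the simplified state. By Step~3 and~\eqref{eq:proj}, the norm in (ii) is at most $\gamma+\sqrt{2/H}\le2\gamma$.
\end{proof}

\section{A Small Memory Cannot Clear the Ledger}\label{sec:memory}

From now on we work in the audited experiment, and the databases are no longer needed. We first show that it is hard to return samples that were never drawn. This step does not restrict memory.

\begin{lemma}[Negative balances]\label{lem:negative}
Fix $h$. Consider a process that starts with ledger $0$ and makes at most $T'$ audited queries, separated by isometries that do not act on the ledger. The queries may use different vectors $z$, and in each query the shifts $\sS_e$ may be tensored with unitaries on further registers. Then, for every lane $i$ and integer $j\ge1$, the final ledger satisfies
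\[
P(c_i\le-j)\le\big(2T'^2/D\big)^j .
\]
\end{lemma}

\begin{proof}
Let $\Delta:=\sum_e\max\{-g_e,0\}$ and $\Lambda_j:=\one{\Delta\ge j}$. The event $c_i\le-j$ implies $\Delta\ge j$. Only the blocks $\Sw(B)$ with $B=B_v^h$ act on the ledger. Neither $B$ nor $B_\perp$ increases $\Delta$, so
\[
\Lambda_j\,\Sw(B)\,(I-\Lambda_j)=\Lambda_j(B_\perp-B)\;\Lambda_jB^\dagger(I-\Lambda_j).
\]
Consider $(I-\Lambda_j)B\Lambda_j$, the adjoint of the last three factors. Its summand $e$ is nonzero only on ledgers with $\Delta=j$ and $g_e<0$, and it maps them to $\Delta=j-1$. A ledger with $\Delta=j$ has at most $j$ negative entries, and different summands have orthogonal ranges. Hence this operator has norm at most $\sqrt{j/D}$.

Let $a_{t,j}$ be the norm of the component with $\Delta\ge j$ after $t$ queries. Since $\|B_\perp-B\|=\sqrt2$, we obtain
\[
a_{t,j}\le a_{t-1,j}+\sqrt{2j/D}\;a_{t-1,j-1},
\]
with $a_{t,0}=1$ and $a_{0,j}=0$ for $j\ge1$. Induction gives $a_{t,j}\le\binom tj\sqrt{j!}\,(2/D)^{j/2}\le(2t^2/D)^{j/2}$.
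\end{proof}

Measure the record and the ledger at the end of the audited experiment, and let $E_z$ denote expectation for a given $z$, including the average over $h$. Call lane $i$ \emph{marked} if $c_i>J$, and let $\cA$ be the set of marked lanes. By~\eqref{eq:budget},
\begin{equation}\label{eq:marked}
|\cA|\le T/J .
\end{equation}
The next theorem says that the bit of an unmarked lane has almost no effect on the outcome.

\begin{theorem}[Unmarked lanes are unread]\label{thm:unread}
Suppose that~\eqref{eq:standing} holds, that $k:=L-J\ge3$, and that
\begin{equation}\label{eq:memory}
Q\le(k-2)(n-4\lambda).
\end{equation}
Let $z$ and $z'$ differ only in coordinate $i$. Let $G$ be a real function of the final record and ledger such that $|G|\le1$, and $G=0$ whenever $i\in\cA$. Then
\[
|E_z[G]-E_{z'}[G]|\le\eta:=180\,T^{5/2}H^{-1/2}.
\]
\end{theorem}

\begin{proof}
\textit{Step 1: Changing one query at a time.}
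Let $U_s:=V_TO^z\cdots O^zV_s$ be the part of the computation after query $s$. Then
\begin{equation}\label{eq:hybrid}
\psi^z-\psi^{z'}=\sum_{s=1}^TU_s\chi_s,\qquad \chi_s:=(O^z-O^{z'})\psi_s^{z'} .
\end{equation}
The operator $O^z-O^{z'}$ has norm at most $2$, vanishes on the kernel of $Z_i$, and acts on neither the ledger nor the record. By Lemma~\ref{lem:audit}(ii),
\begin{equation}\label{eq:low}
\|\one{c_i<L}\chi_s\|\le4\gamma .
\end{equation}
It remains to bound, for a fixed $s$,
\[
\beta:=\big\|\one{c_i\le J}\,U_s\,\one{c_i\ge L}\,\chi_s\big\|^2 .
\]

\textit{Step 2: Replacing the memory by a maximally mixed state.}
Append a hidden counter $\ell^2(\mathbb Z)$ that holds a copy of $c_i$. That is, let $\sS$ be its shift, and replace $\sS_e$ by $\sS_e\otimes\sS$ for the cells of lane $i$. This changes no norms, and the projectors in $\beta$ may be applied to the counter.

Now take the Fourier transform of the ledger. Each $\sS_e$ becomes multiplication by a number $\theta_e$ on the unit circle, and the initial ledger becomes the constant function $1$. We may thus treat the $\theta_e$ as independent uniform phases and average squared norms over $\omega:=(h,\theta)$. For fixed $\omega$, the counter is the only hidden register.

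Let $\pi_\omega(\sigma)$ be the probability, given $\omega$ and with input $z'$, that the record before query $s$ is $\sigma$. The component of $\chi_s$ with record $\sigma$ has squared norm at most $4\pi_\omega(\sigma)$. Different records remain orthogonal under $U_s$. Given $\omega$ and $\sigma$, the isometry $U_s$ has the form
\[
\sum_{|j|<T}U_{\omega,\sigma,j}\otimes\sS^j ,
\]
where each $U_{\omega,\sigma,j}$ is defined on the $2^Q$-dimensional memory. Only terms with $j\le-k$ can take the counter from at least $L$ to at most $J$. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_{j\le-k}U_{\omega,\sigma,j}\otimes\sS^j\Big\|^2\le T\sum_{j\le-k}\operatorname{tr}\big(U_{\omega,\sigma,j}^\dagger U_{\omega,\sigma,j}\big)=T\,2^Q\rho(\omega,\sigma).
\]
Here $\rho(\omega,\sigma)$ is the probability that the counter ends at $-k$ or below when $U_s$ is started from the record $\sigma$, a maximally mixed memory and counter $0$. Consequently,
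\begin{equation}\label{eq:beta}
\beta\le4T\,2^Q\,E[\rho(\omega,\sigma)],
\end{equation}
where $\omega$ is uniform and $\sigma$ is drawn from $\pi_\omega$.

\textit{Step 3: Accounting for the classical record.}
The record is correlated with $\omega$, so Lemma~\ref{lem:negative} does not apply to $\rho$ directly. Consider the following longer experiment. Draw $\omega$ and run the algorithm with input $z'$ until just before query $s$, obtaining $\sigma$. Set its memory and counter aside. Then run $U_s$ from the record $\sigma$ a total of $T$ times, each time with a fresh maximally mixed memory and a fresh counter. Given $(\omega,\sigma)$, these runs are independent. The probability that all $T$ fresh counters end at $-k$ or below is therefore $E[\rho^T]$.

This experiment makes $s-1+T(T-s)\le T^2$ queries. Purify the mixed states and undo the Fourier transform. For each $h$, the result is a process covered by Lemma~\ref{lem:negative}, with one ledger shared by all runs. Its balance $c_i$ always equals the sum of the $T+1$ counters, and the first counter is at most $T$. On the event above, therefore, $c_i\le-T(k-1)$. Jensen's inequality and Lemma~\ref{lem:negative} give
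\[
E[\rho]\le\big(E[\rho^T]\big)^{1/T}\le\big(2T^4/D\big)^{k-1}\le(H/D)^{k-1}.
\]

\textit{Step 4: Combining the bounds.}
Condition~\eqref{eq:memory} says that $2^Q\le(D/H)^{k-2}$. Since $D\ge H^2$, inequality~\eqref{eq:beta} yields $\beta\le4T/H\le\gamma^2$. Together with~\eqref{eq:hybrid} and~\eqref{eq:low}, this gives
\[
\|\one{c_i\le J}(\psi^z-\psi^{z'})\|\le5T\gamma .
\]
The observable $G$ has norm at most one and is supported on $c_i\le J$. Its two expectations thus differ by at most $10T\gamma=\eta$.
\end{proof}

\section{Query Lower Bounds}\label{sec:lower}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We show that $c=10^{-7}$ works. We may assume that $1\le T\le\Gamma$, since a larger $T$ already satisfies both bounds.

\textit{Step 1: Choice of parameters.}
Assumption~\ref{ass:main} gives $\Gamma\ge2\cdot10^5$. Set
\[
\lambda:=\lceil14\log_2\Gamma\rceil,\qquad J:=\lfloor\alpha M/8\rfloor,\qquad L:=M-J-2,\qquad\kappa:=J/M .
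\]
Then $\Gamma^{14}\le H\le\Gamma^{15}$, $n\ge8\lambda/\alpha$ and $\alpha/16\le\kappa\le\alpha/8$. The number of lanes will satisfy $N\le4\Gamma$, so~\eqref{eq:standing} holds. Moreover,
\[
k-2=M-2J-4\ge(1-\alpha/2)M,\qquad n-4\lambda\ge(1-\alpha/2)n .
\]
Hence $Q\le(1-\alpha)Mn$ implies~\eqref{eq:memory}, and Theorem~\ref{thm:unread} applies. Finally,
\begin{equation}\label{eq:small}
4\gamma\le\eta,\qquad N^2J\eta\le2880\,\Gamma^{-3/2}\le10^{-3}.
\end{equation}
The sparse chains have $\tau=M$ and at most $H\le\Gamma^{15}$ equally likely successors per state. We use the correctness of the algorithm only on these chains.

\textit{Step 2: Detection.}
Take $N:=\lfloor\kappa/p\rfloor\ge\kappa/(2p)$. By~\eqref{eq:mu}, the vector $z=0$ gives $\mu=0$, and each unit vector gives $\mu\ge p$. By Lemma~\ref{lem:audit}(i), the audited algorithm answers ``zero'' with probability at least $2/3-\eta$ on $z=0$, and with probability at most $1/3+\eta$ on the $i$th unit vector.

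Apply Theorem~\ref{thm:unread} to the indicator of the event that the answer is ``zero'' and $i\notin\cA$. On $z=0$, this event has probability at most $1/3+2\eta$. So, on $z=0$, every lane is marked with probability at least $1/3-3\eta\ge1/4$. By~\eqref{eq:marked},
\[
T\ge\frac{JN}4\ge\frac{\kappa^2M}{8p}\ge\frac{c\alpha^2M}{p}.
\]

\textit{Step 3: From estimation to a test.}
Now let $N$ be the least power of two that is at least $25/(p\varepsilon^2)$. Let the bits $z_i$ be independent Bernoulli variables with mean $q\in[q_0,q_1]$, where
\[
q_0:=2p/\kappa\le1/4,\qquad q_1:=(1+6\varepsilon)q_0\le1/2 .
\]
By Chebyshev's inequality, $|\mu-\kappa q|\le\varepsilon\kappa q/2$ except with probability $4/(Nq\varepsilon^2)\le1/100$. On this event the promise $\mu\ge p$ holds. A correct estimate is then at most $(1+2\varepsilon)\kappa q_0$ if $q=q_0$, and greater than $(1+3\varepsilon)\kappa q_0$ if $q=q_1$.

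Let $\Theta:=\one{\hat\mu>(1+3\varepsilon)\kappa q_0}$, and let $a(q):=E[\Theta]$ in the audited experiment with this random $z$. By Lemma~\ref{lem:audit}(i),
\begin{equation}\label{eq:gap}
a(q_1)-a(q_0)\ge\frac13-\frac2{100}-2\eta\ge0.3 .
\end{equation}

\textit{Step 4: Bounding the derivative.}
Put $\xi_i:=z_i-q$ and $\nu:=q(1-q)$. Let $G$ be as in Theorem~\ref{thm:unread}, except that it may also depend on the bits $z_j$ with $j\ne i$. Conditioning on those bits and applying the theorem gives
\begin{equation}\label{eq:orth}
|E[\xi_iG]|\le\nu\eta .
\end{equation}
Let $\Xi:=\sum_{i\in\cA}\xi_i$. Differentiating the law of $z$ and using~\eqref{eq:orth} with $G=\Theta\,\one{i\notin\cA}$, we get
\[
\nu\,a'(q)=\sum_iE[\Theta\xi_i]\le E[\Theta\,\Xi]+N\nu\eta\le\sqrt{E[\Xi^2]}+N\nu\eta .
\]
We expand $E[\Xi^2]$. For $i\ne j$, the identity
\[
\one{i,j\in\cA}=1-\one{i\notin\cA}-\one{i\in\cA,\ j\notin\cA}
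\]
and two applications of~\eqref{eq:orth} give $|E[\xi_i\xi_j\one{i,j\in\cA}]|\le2\nu\eta$. For the diagonal terms, we have $\xi_i^2=\nu+(1-2q)\xi_i$ and $E[\xi_i\one{i\in\cA}]=-E[\xi_i\one{i\notin\cA}]$. Hence $E[\xi_i^2\one{i\in\cA}]\le\nu P(i\in\cA)+\nu\eta$. By~\eqref{eq:marked} and~\eqref{eq:small},
\[
E[\Xi^2]\le\nu\Big(\frac TJ+2N^2\eta\Big)\le\frac{2\nu T}J .
\]
Since $\nu\ge q_0/2$, it follows that $a'(q)\le10^{-3}+2\sqrt{T/(Jq_0)}$ on $[q_0,q_1]$.

This interval has length $6\varepsilon q_0$. Integrating and comparing with~\eqref{eq:gap} gives $12\varepsilon\sqrt{q_0T/J}\ge1/4$. Therefore
\[
T\ge\frac{J}{2304\,q_0\varepsilon^2}=\frac{\kappa^2M}{4608\,p\varepsilon^2}\ge\frac{c\alpha^2M}{p\varepsilon^2}.\qedhere
\]
\end{proof}

\begin{remark}
A cycle of a sparse chain has at most $15M\log_2\Gamma$ bits of entropy, however large $n$ is. Someone who knew $h$ could store the history in that many qubits. The theorem shows that this compression cannot be exploited through the sampler without paying the Monte Carlo cost, up to the factor $c\alpha^2$.
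\end{remark}

\subsection{Waiting Time Tails}

Consider a FIFO single-server queue with unit inter-arrival times. The service time $S_t$ of job $t$ is a known function of $X_t$, so that $W_{t+1}=(W_t+S_t-1)^+$. Let $P(W\ge d)$ be the long-run fraction of jobs that wait at least $d$.

\begin{corollary}\label{cor:queue}
Suppose that Assumption~\ref{ass:main} holds, and let $d$ be an integer with $1\le d\le M/2$. There is a service time function with values in $\{0,1,d+1\}$ for which the lower bounds of Theorem~\ref{thm:main}(b) hold with $P(W\ge d)$ in place of $\mu$. The queue is stable in all the hard instances.
\end{corollary}

\begin{proof}
Use the sparse chains. Let the service time be $d+1$ in $f_1^1$, one in $f_1^2,\dots,f_1^J$, and zero elsewhere. The load is at most $(d+J)/M<1$. Suppose that the chain reaches $f_1^1$ with waiting time zero. Then each of the next $J$ jobs waits exactly $d$, after which the waiting time falls by one per step. At least $M-J\ge d$ jobs with zero service time precede the next visit to $f_1^1$, so the waiting time is again zero at that visit. Hence $P(W\ge d)$ equals the right side of~\eqref{eq:mu}.
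\end{proof}

\section{Conclusions}\label{sec:conc}

We determined, to leading order, how many qubits regenerative estimation needs for a speedup when the chain is given by a black-box transition sampler and the parameters satisfy Assumption~\ref{ass:main}. In the worst case the answer is the full length $Mn$ of the trajectory. Any fixed smaller fraction is worth no more, up to a constant factor in queries, than the two registers of classical simulation.

This gives the seed in~\cite{srikant} a second role. Besides making the simulation deterministic, it makes the history recomputable, so that the quantum history register can be reduced to $O(\log M)$ blocks. No general method can do the same for a simulator that draws its own randomness.

Our hard chains have a number of successors per state that is polynomial in $M/(p\varepsilon)$. We have not determined the tradeoff between qubits and queries for chains with much smaller branching, or for a known update rule driven by i.i.d.\ inputs from a coherent sampler.

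\appendix

\section{Removing the History Register from a Seeded Simulator}\label{app:seed}

We prove Proposition~\ref{prop:seed} by combining Nisan's generator~\cite{nisan} with Gidney's measurement-based uncomputation~\cite{gidney,kss}.

\begin{proof}
\textit{Step 1: A short seed.}
Nisan's theorem gives a generator with seed length
\[
O\big((m+r+\log(M/\delta))\log M\big)
\]
that outputs $M$ blocks of $r$ bits and has the following property. For every program that reads the blocks once, in order, and keeps $m$ bits between blocks, the acceptance probability is within $\delta$ of its value on uniform blocks.

For $j\in[M]$, the event $\{j\le\tau,\ X_j\in\cV\}$ is decided by such a program with $m=n+2$. Its state $x_t$ consists of $X_t$, a regeneration flag and an answer bit. The average of these probabilities over $j$ is $\mu$. Take $\delta=\varepsilon p/4$, let $\zeta$ consist of a uniform $j$ and a uniform seed, and let $f(\zeta)$ be the final answer bit. Then $|E[f]-\mu|\le\varepsilon p/4$, so it suffices to estimate $E[f]\ge p/2$ to relative error $\varepsilon/2$. By~\eqref{eq:qae}, QAE does this with $O(1/(\varepsilon\sqrt p))$ controlled applications of $\ket\zeta\mapsto(-1)^{f(\zeta)}\ket\zeta$ and no other queries.

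\textit{Step 2: Applying the sign with $O(\log M)$ registers.}
Given $\zeta$ and $x_t(\zeta)$, we can compute $x_{t+1}(\zeta)$ into a fresh register with $O(1)$ queries. To \emph{erase} a register holding $x_t(\zeta)$, measure it in the Hadamard basis and reset it. The outcome $b$ is uniform, and the only effect on the remaining state is the sign $(-1)^{b\cdot x_t(\zeta)}$. For each $t$, we keep the XOR of the uncorrected outcomes in classical memory. To \emph{advance} from $t$ to $t'$, keep $x_t$ and compute $x_{t+1},\dots,x_{t'}$ in order, erasing each intermediate value once its successor is available.

Given a register holding $x_t$, the procedure $\textsc{Clean}(t,t')$ cancels the signs for all times in $(t,t']$.
\begin{itemize}
\item If $t'=t+1$, compute $x_{t'}$, cancel its sign, and uncompute it.
\item Otherwise, let $t''=\lfloor(t+t')/2\rfloor$. Advance from $t$ to $t''$, call $\textsc{Clean}(t'',t')$, erase $x_{t''}$, and call $\textsc{Clean}(t,t'')$.
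\end{itemize}
In the second case, the signs created by advancing and erasing belong to $(t,t'']$, and the last call cancels them. Correctness follows by induction. The recursion for $\textsc{Clean}(0,M)$ has depth $O(\log M)$, and each level uses $O(M)$ queries and one additional register.

To apply $(-1)^{f(\zeta)}$, advance from $0$ to $M$, apply the controlled sign determined by the answer bit, erase $x_M$, and call $\textsc{Clean}(0,M)$. This takes $O(M\log M)$ queries and $O(n\log M+r)$ qubits in addition to $\zeta$. Adding the seed and the phase register of QAE gives the stated bounds.
\end{proof}

\end{document}
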